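\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\SPM}{SPM}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\qlo}{\underline q}
\newcommand{\qhi}{\overline q}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cJ}{\mathcal J}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
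\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{Online Resource Allocation with Random Consumption:\\
The Exact Order of Regret at Degenerate Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online allocation of several resources to requests with random
rewards and random sizes, each size scaling one of finitely many consumption
vectors. When the mass of requests near an acceptance cutoff vanishes with
exponent $p>1$, Zhang (2026) proved a regret lower bound of order
$T^{1/2-1/(2p)}$. He also showed that a sample-path marginal policy attains
this order up to a factor $(\log T)^{(p+1)/(2p)+1}$.

We close this gap, and neither bound turns out to be sharp. For every fixed
positive capacity ratio, the same policy has regret
$O(T^{1/2-1/(2p)}(\log T)^{1/p})$, where $p$ only has to describe the cutoffs
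that are active at that ratio. Under a general-position condition on the
polytope of optimal dual prices, every online policy has regret of at least
this order, on each individual instance. We also determine the order of regret
near a degenerate ratio, and we obtain the sharp factor
$(\log T)^{(p+1)/(2p)}$ uniformly over capacities. The upper bounds need no
condition on rewards given sizes. With no regularity assumption at all, the
policy has $o(\sqrt T)$ regret.
\end{abstract}

\section{Introduction}

A decision maker holds fixed stocks of several resources and must accept or
reject $T$ requests as they arrive. Regret is the expected shortfall from an
allocation chosen with the whole sequence in view. The problem is most delicate
when the fluid relaxation has several optimal dual prices. Random fluctuations
then decide which resources end up scarce, and the policy has to act before it
finds out.

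We study this situation in the model of \citet{Z}, where a request has a random
reward and a random size, and the size multiplies a vector determined by the
request's type. That paper identifies the power of $T$ in the regret. We
determine the regret up to a constant factor.

\subsection{Literature review}

With finitely many possible requests, bounded regret is achievable whether or
not the fluid problem is degenerate \citep{AG,BW,VB}. With continuous rewards
and a stable dual price, the regret is of logarithmic order
\citep{Lueker,LY,Bray}. For finitely many consumption vectors and reward
densities bounded below, \citet{JMZ} obtain $O((\log T)^2)$ without
non-degeneracy.

Polynomial rates appear when a band of width $h$ next to a cutoff has mass of
order $h^p$ with $p>1$. For the multisecretary problem with gaps in the
support, \citet{BKK} prove the lower bound $T^{1/2-1/(2p)}$ and an upper bound
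with the extra factor $(\log T)^{(p+1)/(2p)}$. \citet{Zb} shows that this
factor is necessary at capacities displaced from the critical one by order
$\sqrt{T\log T}$, and proves an $\Omega((\log T)^2)$ bound for $p=1$.
\citet{CW} obtain an upper bound with the same factor for several resources,
under conditions that make the fluid dual unique.

The closest work is \citet{Z}, which allows several resources, random sizes
and non-unique duals. Its main theorem bounds the regret of the sample-path
marginal policy ($\SPM$) by $C(\log T)^2$ for $p=1$, and by
\begin{equation}\label{eq:old}
 C\,T^{1/2-1/(2p)}(\log T)^{(p+1)/(2p)+1}\qquad\text{for }p>1.
\end{equation}
It assumes interval supports, two-sided mass bounds, and a structural condition
on the law of the value-to-size ratio given the size. Its lower bound is
$cT^{1/2-1/(2p)}$, for a one-resource family at the critical capacity.

\subsection{Main results}

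Fix a positive capacity ratio $\rho$, let $b$ be the capacity, and put
$\Delta=\sqrt T+\|b-T\rho\|_\infty$. For $p>1$ and
$\Delta\le\sqrt{T\log T}$, Theorem~\ref{thm:main} bounds the regret of $\SPM$
by a constant times
\[
 \Delta^{1-1/p}(\log T)^{1/p}.
\]
Theorem~\ref{thm:lower} gives a matching lower bound for all online policies.
It applies to any number of resources, provided the optimal dual prices satisfy
a general-position condition. Theorem~\ref{thm:uniform} covers all capacities
at once. It removes a full factor $\log T$ from \eqref{eq:old} and keeps only a
lower bound on mass from the hypotheses. The table lists the power of $\log T$
that multiplies $T^{1/2-1/(2p)}$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
 & previous lower bound & previous upper bound & exact power\\ \hline
degenerate ratio, $b=T\rho$ & $0$ & $\frac{p+1}{2p}+1$ & $\frac1p$\\
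worst capacity & $\frac{p+1}{2p}$ (unit sizes) & $\frac{p+1}{2p}+1$ & $\frac{p+1}{2p}$\\ \hline
\end{tabular}
\end{center}

The two one-resource examples of \citet{Z} illustrate the results. In both, the
size is uniform on $[1,2]$ and the critical capacity is $3T/2$.

\begin{enumerate}[label=\emph{Example \arabic*.},leftmargin=*]
\item The reward is uniform on $[1,2]$ and independent of the size. At the
critical capacity the optimal regret was known to lie between $T^{1/4}$ and
$T^{1/4}(\log T)^{7/4}$. It is $\Theta(T^{1/4}\sqrt{\log T})$.
\item The value-to-size ratio is uniform on $[1/2,2]$ and independent of the
size. At the critical capacity the optimal regret is $\Theta((\log T)^2)$. So
the refinement to $O(\log T)$, stated without proof in a footnote of
\citet{Z}, cannot hold at this capacity.
\end{enumerate}

\subsection{Overview of the analysis}

\paragraph{Different cutoffs force similar allocations.}
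Take two allocation problems with close data. We show that a type whose cutoff
differs between them receives almost the same amount in both. The cutoffs of
all typical futures therefore lie in one band of small mass. This band does not
depend on the size of the current request, which is why conditional laws given
the size play no role.

\paragraph{Regret controls the trajectory.}
To gain from a fixed $\rho$, we need to know where $\SPM$ takes the remaining
capacity. We compare it with the hindsight dual restricted to the prices that
are optimal at $\rho$. A large departure from the fluid solution costs a
proportionate amount against this benchmark. This gives an inequality that
bounds regret in terms of itself.

\paragraph{An imbalance has to be cleared late.}
Suppose that demand in Example~1 appears to exceed capacity by $\Delta$. A
rejection is a first-order loss if the excess later disappears, and with $n$
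periods left this has probability about $e^{-c\Delta^2/n}$. Rejections are
therefore safe only when $n\lesssim\Delta^2/\log T$. Removing $\Delta$ units
from so few requests means going a distance $(\Delta/n)^{1/p}$ into the
support. The cost is
$\Delta(\Delta/n)^{1/p}\asymp\Delta^{1-1/p}(\log T)^{1/p}$.

\subsection{Further related work}

$\SPM$ is an instance of the simulation-based principle of \citet{BKK}. The
reduction of regret to one-period losses is due to \citet{VB}, and we use it in
the form of \citet{JMZ} and \citet{Z}. The latter also applies the error bound
of \citet{Hoffman} to cutoff stability. Our Lemma~\ref{lem:prox} is a proximity
statement in the tradition of \citet{CGST} and \citet{HS}; see \citet{ENV} for
a survey. Our lower bound builds on the two-scenario arguments of \citet{BKK}
and \citet{Z}. The scale $\sqrt{n\log n}$ near a gap already appears in
\citet{BKK} and \citet{Zb}.

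Section~\ref{sec:model} states the upper bounds and Section~\ref{sec:upper}
proves them. Section~\ref{sec:lower} contains the lower bound, and
Section~\ref{sec:end} lists open questions.

\section{Model, Assumptions, and Main Results}\label{sec:model}

\subsection{Model and the Sample-Path Marginal Policy}

The matrix $A\in\R_+^{d\times K}$ has a nonzero column $a^k$ for each of $K$
types. Requests $(J_t,\beta_t,V_t)$ are i.i.d.\ with a known law. They have
type $J_t$, size $\beta_t\in[\underline\beta,\overline\beta]$ with
$\underline\beta>0$, and reward $V_t\in[0,\bar v]$. Write $R_t=V_t/\beta_t$ for
the ratio and $\alpha_t=\beta_ta^{J_t}$ for the consumption. For $n$ requests
$W$ and $b\in\R_+^d$, set
\[
 \OPT_n(b;W)=\max\Big\{\sum_tV_tx_t:\ x\in[0,1]^n,\ \sum_t\alpha_tx_t\le b\Big\},
 \qquad \Phi_n(b)=\E\OPT_n(b;W).
\]
An online policy $\pi$, possibly randomized, chooses $x_t\in\{0,1\}$ after
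seeing the first $t$ requests and respects the capacity $b$. With
$\val(x)=\sum_tV_tx_t$, its regret is $\Reg_T(\pi;b)=\Phi_T(b)-\E\val(x)$. Let
$\Reg_T^*(b)$ be the infimum over $\pi$.

Let $B_s$ be the capacity left when $s$ periods remain. The policy $\SPM$
accepts a request with reward $V$ and consumption $\alpha$ exactly when
$\alpha\le B_s$ and $V\ge\Phi_{s-1}(B_s)-\Phi_{s-1}(B_s-\alpha)$.

Throughout, $T\ge3$ and $\|\cdot\|$ is the maximum norm. Positive constants
$c,C$ may change from line to line. They depend on $A$, on the arrival law, and
on $\rho$ when a ratio has been fixed, but never on $T$ or $b$.

\subsection{A local distributional assumption}

Define the size-weighted ratio measures and their tails by
\[
 \mu_k(I)=\E[\beta\1\{J=k,R\in I\}],\qquad
 F_k(r)=\mu_k([r,\infty)),\qquad F_k(r+)=\mu_k((r,\infty)).
\]
The fluid dual at $\rho\in\R_+^d$ minimizes
$\rho\cdot\lambda+\E(V-\lambda\cdot\alpha)^+$ over $\lambda\ge0$. Put
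$\bar\lambda=\bar v/(\underline\beta a_{\min})$, where $a_{\min}$ is the least
positive entry of $A$. A price of $\bar\lambda$ on a resource leaves no surplus
to any request that uses it. Hence the fluid dual, and likewise the dual of
$\OPT_n$, has a minimizer in $[0,\bar\lambda]^d$. All ratios, and all cutoffs
$a^k\cdot\lambda$ from this box, lie in $[0,y]$ with
$y=\bar\lambda\max_k\|a^k\|_1$.

Call $(u,\lambda)\in\R^K\times\R_+^d$ an \emph{$\eps$-solution at $\rho$} if
its slack $\sigma=\rho-Au$ and its cutoffs $q_k=a^k\cdot\lambda$ satisfy
\begin{equation}\label{eq:kkt}
 \sigma\ge0,\qquad\lambda\cdot\sigma=0,\qquad
 F_k(q_k+)-\eps\le u_k\le F_k(q_k)+\eps\quad\text{for all }k.
\end{equation}
By the subgradient optimality conditions, $\lambda$ solves the fluid dual if
and only if it is part of a $0$-solution.

Now fix $\rho\in(0,\infty)^d$ and suppose that the $\mu_k$ have no atoms. All
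$0$-solutions at $\rho$ then share one allocation $u^*$, by
Lemma~\ref{lem:prox} below. Put
\[
 \sigma^*=\rho-Au^*,\qquad \cJ=\{j:\sigma_j^*>0\},\qquad
 Q_k=\{q\in\R:F_k(q)=u_k^*\}.
\]
Each $Q_k$ is a closed interval of zero $\mu_k$-mass, with endpoints
$-\infty\le\qlo_k\le\qhi_k\le\infty$. The optimal dual prices form the compact
polytope
\begin{equation}\label{eq:Lambda}
 \Lambda=\{\lambda:\ \lambda_j=0\ (j\in\cJ),\ \ \lambda_j\ge0\ (j\notin\cJ),\ \
 \qlo_k\le a^k\cdot\lambda\le\qhi_k\ \text{for all }k\}.
\end{equation}
We write $a^k\cdot\Lambda$ for the interval of optimal cutoffs of type $k$.

\begin{assumption}[Local mass at $\rho$]\label{ass:local}
The ratio $\rho$ is positive and the $\mu_k$ have no atoms. There are $p\ge1$
and $c,\eta>0$ such that, with $N_k=\{q:\dist(q,a^k\cdot\Lambda)\le\eta\}$,
\[
 \mu_k(I)\ge c|I|^p\qquad\text{for every $k$ and every interval }
 I\subseteq N_k\setminus Q_k.
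\]
\end{assumption}

Part (a) of Assumption~1 in \citet{Z} implies this condition at every positive
$\rho$, with the same $p$ (Appendix~\ref{app:cor}). Parts (b) and (c) of that
assumption are not used in this paper.

\subsection{Main Regret Bounds}

Given $\rho$ and $b\in\R_+^d$, define
\[
 \Delta=\sqrt T+\|b-T\rho\|,\qquad
 \Psi=\begin{cases}\Delta^{1-1/p}(\log T)^{1/p},&p>1,\\ (\log T)^2,&p=1.\end{cases}
\]

\begin{theorem}[Regret at and near a fixed ratio]\label{thm:main}
Under Assumption~\ref{ass:local}, $\Reg_T(\SPM;b)\le C\Psi$ whenever
$\Delta\le\sqrt{T\log T}$. In particular, for $p>1$,
\[
 \Reg_T(\SPM;T\rho)\le C\,T^{1/2-1/(2p)}(\log T)^{1/p}.
\]
\end{theorem}

\citet[Appendix~B]{Z} also has a bound with a local exponent, but only for
interior cutoffs. Theorem~\ref{thm:main} allows any polytope $\Lambda$.

\begin{theorem}[Regret uniformly over capacities]\label{thm:uniform}
For every arrival law, $\sup_b\Reg_T(\SPM;b)=o(\sqrt T)$. Suppose in addition
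that, for some $p\ge1$ and $c>0$,
\begin{equation}\label{eq:ball}
 \mu_k((r-h,r+h))\ge ch^p\qquad\text{for all $k$, $r\in\supp\mu_k$ and }0<h\le y.
\end{equation}
Then
\[
 \sup_{b\in\R_+^d}\Reg_T(\SPM;b)\le
 \begin{cases}C\,T^{1/2-1/(2p)}(\log T)^{(p+1)/(2p)},&p>1,\\ C(\log T)^2,&p=1.\end{cases}
\]
\end{theorem}

Condition \eqref{eq:ball} also follows from part (a) of Zhang's assumption. It
permits atoms, unbounded densities and infinitely many gaps. Combining the
theorems with the lower bound gives two corollaries, proved in
Appendix~\ref{app:cor}.

\begin{corollary}[Power-law endpoints]\label{cor:power}
Let each $\mu_k$ be supported on $[r_k^-,r_k^+]$, with density comparable to
$(r-r_k^-)^{p_k^--1}(r_k^+-r)^{p_k^+-1}$, where $p_k^\pm\ge1$. Fix a positive
$\rho$, and call $r_k^\pm$ active if it lies in $a^k\cdot\Lambda$. Suppose that
some endpoint is active, and let $p$ be the largest exponent of an active
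endpoint. Suppose also that
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item $\beta$ has no atoms, and the $a^k$ with $u_k^*>0$ span $\R^d$;
\item at each vertex of $\Lambda$, the tight constraints of \eqref{eq:Lambda}
have linearly independent normals, an equality being counted once.
\end{enumerate}
Then $\Reg_T^*(T\rho)$ and $\Reg_T(\SPM;T\rho)$ are both
$\Theta(T^{1/2-1/(2p)}(\log T)^{1/p})$ if $p>1$, and both $\Theta((\log T)^2)$
if $p=1$.
\end{corollary}

\begin{corollary}[One resource]\label{cor:one}
Let $d=K=1$ and $a^1=1$. Let $\beta$ have no atoms, and let $\mu_1$ be as in
Corollary~\ref{cor:power}, with $r_1^->0$ and $p=p_1^->1$. Then, for large $T$
and uniformly over $0\le\theta\le c\sqrt{T\log T}$,
\[
 \Reg_T^*(T\E\beta-\theta)\asymp\Reg_T(\SPM;T\E\beta-\theta)
 \asymp(\sqrt T+\theta)^{1-1/p}(\log T)^{1/p}.
\]
\end{corollary}

Taking $p_1^+\le p$ and $\theta=c\sqrt{T\log T}$ shows that
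Theorem~\ref{thm:uniform} is sharp for every $p>1$.

\subsection{Proof roadmap}

Section~\ref{sub:prox} brackets the sample-path cutoffs, and
Section~\ref{sub:uniform} deduces Theorem~\ref{thm:uniform}.
Section~\ref{sub:bench} introduces the restricted benchmark, which
Section~\ref{sub:loc} uses to localize the trajectory.
Section~\ref{sub:sum} then sums the one-period losses twice. The first pass
gives a crude regret bound, and inserting it into the localization estimates
gives Theorem~\ref{thm:main}.

\section{Proof of the Main Regret Bounds}\label{sec:upper}

Let $s\ge2$ and $n=s-1$, and let $W$ be a future path of length $n$. For a
request of type $k$ and size $z$ with $za^k\le b$, put
\[
 Y=\frac{\OPT_n(b;W)-\OPT_n(b-za^k;W)}{z},\qquad
 L(k,z,r)=\min\{\E(Y-r)^+,\E(r-Y)^+\}.
\]
The one-period loss is $\Xi_s(b)=\E[\beta L(J,\beta,R)\1\{\alpha\le b\}]$. If
$L(k,z,r)\le f_k(r)$ for all feasible $z$, with $f_k\ge0$, then
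$\Xi_s(b)\le\sum_k\int f_k\,d\mu_k$.

\begin{proposition}[{\citealp[Proposition~3.1]{Z}}]\label{prop:tel}
$\Reg_T(\SPM;b)\le C\log T+\sum_{s=2}^T\E\,\Xi_s(B_s)$.
\end{proposition}

Let $\widehat F_k(r)=n^{-1}\sum_t\beta_t\1\{J_t=k,R_t\ge r\}$ be the tails of
$W$, and put $\xi_n=\max_k\sup_r|\widehat F_k(r)-F_k(r)|$. Then
\begin{equation}\label{eq:conc}
 \Prob(\xi_n>t/\sqrt n)\le Ce^{-ct^2}\qquad(t\ge0).
\end{equation}
Appendix~\ref{app:aux} proves Proposition~\ref{prop:tel} and \eqref{eq:conc}.
We also use the bound of \citet{Hoffman}: for each matrix $H$ there is $C$ such
that $\dist(z,\{z':Hz'\le h\})\le C\|(Hz-h)^+\|$ for all $z$ and all $h$ for
which the set is nonempty.

\subsection{One bracket for all sizes}\label{sub:prox}

\begin{lemma}[Proximity]\label{lem:prox}
Let $(u,\lambda)$ and $(u',\lambda')$ be $\eps$-solutions at $\rho$ and
$\rho'$. There is $C$, depending only on $A$, such that with
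$e=C(\eps+\|\rho-\rho'\|)$,
\[
 q_k\ne q_k'\ \Rightarrow\ |u_k-u_k'|\le e,\qquad
 \lambda_j\ne\lambda_j'\ \Rightarrow\ |\sigma_j-\sigma_j'|\le e.
\]
\end{lemma}

\begin{proof}
Put $\tilde A=[A\ I]$, $z=(u-u',\sigma-\sigma')$ and
$w=\tilde A^\top(\lambda-\lambda')=(q-q',\lambda-\lambda')$. Then
$\tilde Az=\rho-\rho'$. If $q_k>q_k'$, then $F_k(q_k)\le F_k(q_k'+)$, so
$u_k-u_k'\le2\eps$. If $\lambda_j>\lambda_j'$, then $\sigma_j=0\le\sigma_j'$.
By symmetry, $\operatorname{sign}(w_i)z_i\le2\eps$ for every $i$.

The system $\tilde Az'=0$, $\operatorname{sign}(w_i)z_i'\le0$ for all $i$, has
the solution $0$. Hoffman's bound gives a solution $z'$ with $\|z-z'\|\le e$,
and the constant is uniform over the finitely many sign patterns. Now
$\sum_iw_iz_i'=(\lambda-\lambda')\cdot\tilde Az'=0$, and no term is positive.
Hence $w_i\ne0$ forces $z_i'=0$, and so $|z_i|\le e$.
\end{proof}

Without atoms, equal cutoffs give equal fluid allocations. The lemma with
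$\eps=0$ then shows that the fluid allocation is unique and Lipschitz in
$\rho$.

A \emph{path solution} at a given capacity is a pair $(\hat u,\hat\lambda)$.
Here $\hat u_k=n^{-1}\sum_t\beta_tx_t\1\{J_t=k\}$ for an optimal $x$ in
$\OPT_n$, and $\hat\lambda\in[0,\bar\lambda]^d$ is an optimal dual price.

\begin{lemma}[Common bracket]\label{lem:bracket}
Let $(u^0,\lambda^0)$ be a $0$-solution at $b/n$, with slack $\sigma^0$. There
is a variable $\zeta=C(\xi_n+1/n)\ge\xi_n$ such that every path solution at
$b$, or at any $b-za^k\ge0$ with $0\le z\le\overline\beta$, satisfies:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item $F_l(\hat q_l+)-\zeta\le u_l^0\le F_l(\hat q_l)+\zeta$ for every type $l$;
\item $\hat\lambda_j=0$ whenever $\sigma_j^0>\zeta$;
\item $\|\hat u-u^0\|\le\zeta$, if the $\mu_l$ have no atoms.
\end{enumerate}
The marginal $Y$ lies between the type-$k$ cutoffs of two such solutions. Hence
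$Y\in[0,y]$ and
\begin{equation}\label{eq:bracket}
 F_k(Y+)-\zeta\le u_k^0\le F_k(Y)+\zeta.
\end{equation}
\end{lemma}

\begin{proof}
By complementary slackness, a path solution is a $\xi_n$-solution at a point
within $C/n$ of $b/n$. Compare it with $(u^0,\lambda^0)$ by
Lemma~\ref{lem:prox}. If $\hat q_l=q_l^0$, then (i) is \eqref{eq:kkt} for
$u^0$. Otherwise $|\hat u_l-u_l^0|\le C(\xi_n+1/n)$, and (i) follows from
\eqref{eq:kkt} for $\hat u$. The same two cases give (iii). If $\sigma_j^0>0$
and $\hat\lambda_j>0$, then $\lambda_j^0=0$ and $\hat\sigma_j=0$, so
$\sigma_j^0\le\zeta$. This proves (ii).

Optimal dual prices are supergradients of $\OPT_n(\cdot;W)$. So $Y$ is at least
the cutoff at $b$ and at most the cutoff at $b-za^k$. Monotonicity of $F_k$
gives \eqref{eq:bracket}.
\end{proof}

The variable $\zeta$ depends only on $W$, and it also satisfies
\eqref{eq:conc}. For each fixed $a>0$ and all $t\ge0$, it follows that
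\begin{equation}\label{eq:mom}
 \E\zeta^a\le Cn^{-a/2},\qquad
 \E[\zeta;\zeta>t/\sqrt n]\le Cn^{-1/2}e^{-ct^2}.
\end{equation}
Choose $\delta_n=C\sqrt{\log(en)/n}$ so that $\Prob(\zeta>\delta_n)\le n^{-3}$.

\subsection{The bound over all capacities}\label{sub:uniform}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Fix $k$ and set $m(r)=\max\{u_k^0-F_k(r+),F_k(r)-u_k^0\}$. If $r_1\le r_2$ both
satisfy $m\le x$, then $\mu_k([r_1,r_2])\le2x$. Hence
$\mu_k(\{m\le x\})\le2x$. By \eqref{eq:bracket}, $Y>r$ implies
$u_k^0-F_k(r+)\le\zeta$, and $Y<r$ implies $F_k(r)-u_k^0\le\zeta$. So for
$r\in[0,y]$ and every feasible $z$,
\begin{equation}\label{eq:Lfar}
 L(k,z,r)\le y\,\Prob(\zeta\ge m(r)).
\end{equation}
Integrating against $\mu_k$ gives
\begin{equation}\label{eq:crude}
 \Xi_s(b)\le2Ky\,\E\zeta\le Cn^{-1/2}.
\end{equation}

Let $\omega(\delta)$ be the supremum of those $h\in[0,y]$ for which
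$\mu_k((r-h,r+h))\le2\delta$ for some $k$ and some $r\in\supp\mu_k$. Take
$r\in\supp\mu_k$ and $\omega(\delta)<h\le y$. Then $u_k^0-F_k(r+h)>\delta$ or
$F_k((r-h)+)-u_k^0>\delta$. On $\{\zeta\le\delta\}$, \eqref{eq:bracket} gives
$Y<r+h$ in the first case and $Y>r-h$ in the second. Thus
\[
 L(k,z,r)\le\omega(\delta)+y\,\Prob(\zeta>\delta),
\]
and this is trivial if $\omega(\delta)=y$. Use this bound on
$\{m\le\delta\}$ and \eqref{eq:Lfar} elsewhere. The second region contributes
at most $2y\E[\zeta;\zeta>\delta]$. With $\delta=t/\sqrt n$, \eqref{eq:mom}
yields
\begin{equation}\label{eq:modulus}
 \sup_b\Xi_s(b)\le Cn^{-1/2}\big(t\,\omega(t/\sqrt n)+e^{-ct^2}\big)
 \qquad(t>0).
\end{equation}

For $h>0$, cover $\supp\mu_k$ by finitely many open intervals of radius $h/2$
centered in it. Each has positive mass, and every interval $(r-h,r+h)$ with
$r\in\supp\mu_k$ contains one of them. Hence $\omega(\delta)\to0$ as
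$\delta\to0$. Letting first $n$ and then $t$ tend to infinity in
\eqref{eq:modulus} gives $\sup_b\Xi_s(b)=o(n^{-1/2})$.

Under \eqref{eq:ball}, $\omega(\delta)\le C\delta^{1/p}$. The choice
$t=C\sqrt{\log(en)}$ then gives
$\sup_b\Xi_s(b)\le C(\log(en)/n)^{(p+1)/(2p)}$. Summing in
Proposition~\ref{prop:tel} proves all the claims.
\end{proof}

\subsection{A restricted dual benchmark}\label{sub:bench}

For the rest of this section, Assumption~\ref{ass:local} holds and
$\Delta\le\sqrt{T\log T}$. We may assume that $T$ is large. Define the
\emph{premium} $g_k(r)=\dist(r,Q_k)$. If $q\le q'$ lie in $N_k$, then
$[q,q']\setminus Q_k$ consists of at most two intervals, and the assumption
applies to each. Therefore
\begin{equation}\label{eq:holder}
 |g_k(q)-g_k(q')|\le C|F_k(q)-F_k(q')|^{1/p}\qquad(q,q'\in N_k).
\end{equation}

\begin{lemma}[Price error bound]\label{lem:error}
There is $\eps_0>0$, with $2\eps_0<\sigma_j^*$ for all $j\in\cJ$, such that the
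following holds. If $\lambda\ge0$ vanishes on $\cJ$ and
$|F_k(a^k\cdot\lambda)-u_k^*|\le\eps_0$ for all $k$, then
$a^k\cdot\lambda\in N_k$ for all $k$, and
$\dist(\lambda,\Lambda)\le C\max_kg_k(a^k\cdot\lambda)$.
\end{lemma}

\begin{proof}
The distance estimate is Hoffman's bound for \eqref{eq:Lambda}. By monotonicity
of $F_k$ and the definition of $Q_k$,
$\sup\{g_k(q):|F_k(q)-u_k^*|\le\eps\}\to0$ as $\eps\to0$. For small $\eps_0$,
the distance estimate therefore places each cutoff in $N_k$.
\end{proof}

Almost surely $R_t\notin Q_{J_t}$ for all $t$. The fluid decisions
$x_t^*=\1\{R_t>\qhi_{J_t}\}$ satisfy $\E[\alpha_tx_t^*]=Au^*$. Over the whole
horizon, define
\[
 \cD(\lambda)=\lambda\cdot b+\sum_t(V_t-\lambda\cdot\alpha_t)^+,\qquad
 U=\min_{\lambda\in\Lambda}\cD(\lambda),\qquad X=b-\sum_t\alpha_tx_t^*.
\]
Since $\OPT_T=\min_{\lambda\ge0}\cD(\lambda)$, we have $U\ge\OPT_T$. Moreover,
\begin{equation}\label{eq:affine}
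 \cD(\lambda)\ge\val(x^*)+\lambda\cdot X\ \text{ with equality on }\Lambda,
 \qquad |X_j|\le\Delta+CT\xi_T\quad(j\notin\cJ).
\end{equation}
Let $\psi_t(\lambda)=\qhi_{J_t}-a^{J_t}\cdot\lambda$ if $x_t^*=1$, and
$\psi_t(\lambda)=a^{J_t}\cdot\lambda-\qlo_{J_t}$ otherwise. This is the slack
of a constraint in \eqref{eq:Lambda}. For $\lambda\in\Lambda$ we have
$|R_t-a^{J_t}\cdot\lambda|=g_{J_t}(R_t)+\psi_t(\lambda)$. So every feasible
$x\in[0,1]^T$ and every $\lambda\in\Lambda$ satisfy
\begin{equation}\label{eq:identity}
 \cD(\lambda)-\val(x)=\cP(x)+\lambda\cdot\Big(b-\sum_t\alpha_tx_t\Big)
 +\sum_t\beta_t\psi_t(\lambda)|x_t-x_t^*|,
\end{equation}
where $\cP(x)=\sum_t\beta_tg_{J_t}(R_t)|x_t-x_t^*|$ is the total premium. All
three terms are nonnegative. In particular, $\cP(x)\le U-\val(x)$.

\begin{lemma}[Cost of the restriction]\label{lem:U}
$\E[U-\OPT_T]\le C\Delta(\Delta/T)^{1/p}$.
\end{lemma}

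\begin{proof}
Put $\eps=C(\xi_T+\Delta/T)$. Compare a path solution
$(\hat u,\hat\lambda)$ for the whole horizon with a $0$-solution at $\rho$. As
in Lemma~\ref{lem:bracket}, $|F_k(\hat q_k)-u_k^*|\le\eps$ for all $k$, and
$\hat\lambda_j=0$ when $\sigma_j^*>\eps$.

If $\eps\le\eps_0$, then Lemma~\ref{lem:error} and \eqref{eq:holder} give
$\lambda\in\Lambda$ with $\|\lambda-\hat\lambda\|\le C\eps^{1/p}$. Both vectors
vanish on $\cJ$, so \eqref{eq:affine} gives
\[
 U-\OPT_T\le\cD(\lambda)-\cD(\hat\lambda)\le(\lambda-\hat\lambda)\cdot X
 \le CT\eps^{1+1/p}.
\]
If $\eps>\eps_0$, the final bound holds because $U\le CT$. Take expectations,
using \eqref{eq:conc} and $\Delta\ge\sqrt T$.
\end{proof}

\subsection{Localization of the trajectory}\label{sub:loc}

Put $\Gamma=1+\E[U-\OPT_T]+\Reg_T(\SPM;b)$. At stage $s$, let
$(u^0,\lambda^0)$ be a $0$-solution at $B_s/n$, and define the event
\[
 G_s=\{\|u^0-u^*\|\le\eps_0/2,\ \ \sigma_j^0>\eps_0\text{ for all }j\in\cJ\}.
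\]
On $G_s$, Lemma~\ref{lem:error} applies to $\lambda^0$, so
$q_k^0=a^k\cdot\lambda^0\in N_k$. Set $\ell_s=\max_kg_k(q_k^0)$. By
\eqref{eq:holder}, on $G_s$ this is a continuous function of $u^0$ alone.

\begin{lemma}[Localization]\label{lem:loc}
For $2\le s\le T$:
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item $\Prob(G_s^c)\le C\Gamma/n$.
\item $\E[\ell_s^{p+1};G_s]\le C\Gamma/n+Cn^{-(p+1)/(2p)}$.
\item If $a^k\cdot\lambda<\qhi_k<\infty$ for some $\lambda\in\Lambda$, then
$\E(u_k^*-u_k^0)^+\le C(\Gamma+\Delta)/n$. If
$a^k\cdot\lambda>\qlo_k>-\infty$ for some $\lambda\in\Lambda$, the same bound
holds for $\E(u_k^0-u_k^*)^+$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define a feasible allocation $x$ as follows. It follows $\SPM$ on the first
$T-s$ requests, rejects the next one, and allocates $B_s$ optimally among the
last $n$ requests $W$. Its value is at least that of $\SPM$ minus $\bar v$.
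Hence
\begin{equation}\label{eq:hybrid}
 \E\cP(x)\le\E[U-\val(x)]\le C\Gamma.
\end{equation}
Its normalized type totals on $W$ satisfy $\|\hat u-u^0\|\le\zeta$.

(a) Fix a small $\eps>0$. Since $\mu_k(Q_k)=0$, there is $h>0$ with
$\sum_k\mu_k(\{g_k\le h\})\le\eps$. By \eqref{eq:hybrid}, \eqref{eq:mom} and
the inequalities of Markov and Chebyshev, the following hold outside an event
of probability $C\Gamma/n$:
\begin{gather*}
 \cP(x)\le\eps hn,\qquad\zeta\le\eps,\qquad
 \sum_{t\le T-s}\beta_t\1\{g_{J_t}(R_t)\le h\}\le2\eps T,\\
 \Big\|\sum_{t\le T-s}(\alpha_tx_t^*-Au^*)\Big\|\le\eps T.
\end{gather*}
Over any set of periods, the sum of $\beta_t|x_t-x_t^*|$ is at most $\cP(x)/h$
plus the total size of its requests with premium at most $h$. This sum is
therefore at most $3\eps T$ on the first $T-s$ periods. It is at most
$(2K+2)\eps n$ on the last $n$.

It follows that $\|u^0-u^*\|\le C'\eps$ and
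$\|B_s-b+(T-s)Au^*\|\le C'\eps T$, where $C'$ denotes constants independent of
$\eps$. Since $n\sigma^0=B_s-nAu^0$, for large $T$ we get
$\|n\sigma^0-T\sigma^*\|\le C'\eps T$. As $T\ge n$, the event $G_s$ occurs if
$\eps$ was chosen small enough.

(b) For every $r$, the allocation $x$ leaves unserved a total size of at least
\begin{equation}\label{eq:unserved}
 n(\widehat F_k(r)-\hat u_k)\ge n(F_k(r)-u_k^0-2\zeta)
\end{equation}
among the type-$k$ requests of $W$ with ratio at least $r$. Likewise, it serves
at least $n(u_k^0-F_k(r)-2\zeta)$ among those with ratio below $r$.

On $G_s$, suppose that $q_k^0=\qhi_k+\ell_s$ with $\ell_s>0$. Take
$r=\qhi_k+\ell_s/2$ in \eqref{eq:unserved}. Assumption~\ref{ass:local} gives
\[
 \cP(x)\ge n\,(\ell_s/2)\big(c(\ell_s/2)^p-2\zeta\big).
\]
The case $q_k^0=\qlo_k-\ell_s$ is symmetric. So either
$\ell_s\le C\zeta^{1/p}$ or $\ell_s^{p+1}\le C\cP(x)/n$. Now use
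\eqref{eq:mom} and \eqref{eq:hybrid}.

(c) Let $\gamma=\qhi_k-a^k\cdot\lambda>0$. By \eqref{eq:identity} and
\eqref{eq:unserved} with $r=\qhi_k$,
\[
 \cD(\lambda)-\val(x)\ge\gamma n\big((u_k^*-u_k^0)^+-2\zeta\big).
\]
By \eqref{eq:affine}, $\E[\cD(\lambda)-U]\le C\Delta$. The left side therefore
has mean at most $C(\Gamma+\Delta)$, and $n\E\zeta\le C\Delta$. The second
claim is symmetric.
\end{proof}

\subsection{Summation}\label{sub:sum}

\paragraph{Per-stage bound on $G_s$.}
Let $n\ge n_0$, where $n_0$ is a constant large enough that
$\delta_n\le\eps_0/2$. Fix a value of $B_s$ in $G_s$. On
$\{\zeta\le\delta_n\}$, the path solutions of Lemma~\ref{lem:bracket} meet the
hypotheses of Lemma~\ref{lem:error}. By \eqref{eq:holder}, their prices lie
within $C(\ell_s+\zeta^{1/p})$ of $\Lambda$. On this event, for every feasible
$(k,z)$,
\begin{equation}\label{eq:good}
 Y\in N_k,\qquad|F_k(Y)-u_k^0|\le\zeta,\qquad
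 \dist(Y,a^k\cdot\Lambda)\le C(\ell_s+\zeta^{1/p}).
\end{equation}
So $Y$ lies in the interval $I_k=\{q\in N_k:|F_k(q)-u_k^0|\le\delta_n\}$, which
has mass at most $2\delta_n$. If $r\notin I_k$, then $Y$ stays on one side of
$r$. If $r\in I_k$ and $r>\qhi_k$, then $[r,\max I_k]$ has length at most
$C\delta_n^{1/p}$ by Assumption~\ref{ass:local}. The same is true of
$[\min I_k,r]$ if $r\in I_k$ and $r<\qlo_k$. Hence, for $\mu_k$-almost every
$r$,
\begin{equation}\label{eq:point}
 L(k,z,r)\le C\delta_n^{1/p}\1\{r\in I_k\}+yn^{-3}.
\end{equation}
In particular, $\Xi_s(B_s)\le C\delta_n^{1+1/p}$ on $G_s$.

\paragraph{First pass.}
By \eqref{eq:crude} and Lemma~\ref{lem:loc}(a),
\[
 \sum_{n\ge n_0}\E[\Xi_s(B_s);G_s^c]\le C\Gamma\sum_{n\ge n_0}n^{-3/2}\le\Gamma/2
\]
after enlarging the constant $n_0$. Combine this with
Proposition~\ref{prop:tel} and Lemma~\ref{lem:U}, and absorb $\Gamma/2$ on the
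left:
\begin{equation}\label{eq:self}
 \Gamma\le C\Delta(\Delta/T)^{1/p}+C\log T
 +2\sum_{n_0\le n<T}\E[\Xi_s(B_s);G_s].
\end{equation}
The first two terms are at most $C\Psi$, because $\Delta^2\le T\log T$. If
$p=1$, the sum is at most $C\sum_{n<T}\delta_n^2\le C(\log T)^2$, which proves
the theorem. From now on $p>1$. Then \eqref{eq:self} gives
\begin{equation}\label{eq:first}
 \Gamma\le CT\delta_T^{1+1/p}\le C\sqrt T.
\end{equation}

\paragraph{Second pass.}
Put $n_1=\Delta^2/\log T\ge T/\log T$. The stages with $n\le n_1$ contribute at
most $Cn_1^{1/2-1/(2p)}(\log T)^{(p+1)/(2p)}=C\Psi$ to \eqref{eq:self}. For the
other stages we need a better estimate.

\begin{lemma}[Early stages]\label{lem:early}
For $n_1<n<T$,
\[
 \E[\Xi_s(B_s);G_s]\le C\,\frac\Delta n\,\delta_n^{1/p}
 +C(\log T)^{1/p}n^{-(p+1)/(2p)}.
\]
\end{lemma}

\begin{proof}
We treat the type-$k$ requests with ratio $r>\qhi_k$. Those with $r<\qlo_k$ are
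handled by reflection, using the second half of Lemma~\ref{lem:loc}(c). Fix
$B_s$ in $G_s$. The event $\{\zeta>\delta_n\}$ contributes at most $Cn^{-3}$,
so we may use \eqref{eq:good}.

First let $r>\max\{\qhi_k,q_k^0\}$. If $Y>r$, then
$u_k^0-\zeta\le F_k(Y)\le F_k(r)\le u_k^0$. Also $[r,Y]\subseteq N_k\setminus Q_k$.
Therefore
\[
 (Y-r)^+\le C\zeta^{1/p}\,\1\{u_k^0-\zeta\le F_k(r)\le u_k^0\}.
\]
The right side does not depend on $z$, and the indicated set has mass at most
$\zeta$. These ratios contribute at most
$C\E\zeta^{1+1/p}\le Cn^{-(p+1)/(2p)}$.

The remaining ratios form the interval $(\qhi_k,q_k^0]$, which has mass
$M=(u_k^*-u_k^0)^+$. By \eqref{eq:point}, they contribute at most
\begin{equation}\label{eq:Mbound}
 CM\delta_n^{1/p}+Cn^{-3}.
\end{equation}

\emph{Case 1: $a^k\cdot\lambda<\qhi_k$ for some $\lambda\in\Lambda$.}
Lemma~\ref{lem:loc}(c) and \eqref{eq:first} give $\E M\le C\Delta/n$, so
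\eqref{eq:Mbound} suffices.

\emph{Case 2: $a^k\cdot\Lambda=\{\qhi_k\}$.} Let $t=(\log T)^{1/(2p)}$. If
$M\le t/\sqrt n$, then \eqref{eq:Mbound} again suffices. Suppose that
$M>t/\sqrt n$. Let $r\in(\qhi_k,q_k^0]$ and $Y<r$. Then
$u_k^0\le F_k(r)\le F_k(Y)\le u_k^0+\zeta$, and
Assumption~\ref{ass:local} gives $r-\max\{Y,\qhi_k\}\le C\zeta^{1/p}$. If
$Y<\qhi_k$, then $F_k(Y)\ge u_k^*$, so $\zeta\ge M$. In that case
\eqref{eq:good} also gives $\qhi_k-Y\le C(\ell_s+\zeta^{1/p})$. Altogether,
\[
 (r-Y)^+\le C\big(\zeta^{1/p}+\ell_s\1\{\zeta>t/\sqrt n\}\big)\,
 \1\{u_k^0\le F_k(r)\le u_k^0+\zeta\}.
\]
Integrate over $r$ and $W$. By \eqref{eq:mom}, the contribution is at most
$Cn^{-(p+1)/(2p)}+C\ell_sn^{-1/2}e^{-ct^2}$.

It remains to average over $B_s$. Since $n\ge T/\log T$,
Lemma~\ref{lem:loc}(b) and \eqref{eq:first} give
\[
 \E[\ell_s;G_s]\le C(\log T)^{1/(p+1)}\delta_T^{1/p}+Cn^{-1/(2p)}
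 \le C(\log T)\,n^{-1/(2p)}.
\]
Finally, $(\log T)e^{-ct^2}=(\log T)\exp(-c(\log T)^{1/p})$ is bounded.
\end{proof}

\paragraph{Completion of the proof of Theorem~\ref{thm:main}.}
The sum of the bounds in Lemma~\ref{lem:early} is at most
\[
 C\Delta(\log T/n_1)^{1/(2p)}+C(\log T)^{1/p}T^{1/2-1/(2p)}\le C\Psi.
\]
By \eqref{eq:self}, $\Reg_T(\SPM;b)\le\Gamma\le C\Psi$. \qed

\section{Lower bound}\label{sec:lower}

\subsection{Instances with a simple edge}

The lower bound needs an endpoint of exponent $p$ that actually limits the
polytope $\Lambda$, and demand that fluctuates in the directions of $\Lambda$.

\begin{assumption}[Simple edge]\label{ass:edge}
Assumption~\ref{ass:local} holds, together with the following.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item There are a vertex $v$ of $\Lambda$ and a point $v'\in\Lambda$ such that
exactly one inequality of \eqref{eq:Lambda} is tight at $v$ and slack at $v'$.
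It is the inequality for an endpoint $q\in\{\qlo_k,\qhi_k\}$ of some type $k$.
\item $\mu_k([q-h,q+h])\le Ch^p$ for all $h>0$.
\item $\Var((\lambda-\lambda')\cdot\alpha_1x_1^*)>0$ for all distinct
$\lambda,\lambda'\in\Lambda$.
\end{enumerate}
\end{assumption}

Since $v$ is a vertex of a polytope, we can fix $w$ with $\|w\|=1$ and
$\kappa>0$ such that
\begin{equation}\label{eq:expose}
 w\cdot(\lambda-v)\ge\kappa\|\lambda-v\|_1\qquad(\lambda\in\Lambda).
\end{equation}

\subsection{The matching lower bound}

\begin{theorem}[Instance-wise lower bound]\label{thm:lower}
Under Assumption~\ref{ass:edge}, there is $c>0$ such that, for all large $T$
and all $b=T\rho+\theta w$ with $0\le\theta\le c\sqrt{T\log T}$,
\[
 \Reg_T^*(b)\ge c\,\Psi.
\]
\end{theorem}

We use Cram\'er's theorem \citep[Section~XVI.7]{Feller}. Let $S$ be a sum of
$n$ i.i.d.\ bounded centered variables with variance $\varsigma^2>0$. Then the
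ratio of $\Prob(S\ge\varsigma t\sqrt n)$ to the standard normal tail at $t$
tends to $1$, uniformly for $0\le t\le n^{1/7}$.

\begin{proof}
Here $\Delta=\sqrt T+\theta$. Until the last step we only use
$\Delta\le\sqrt{T\log T}$. Fix a policy with decisions $x$, and put
$\cP=\cP(x)$ and $\cW=U-\val(x)-\cP\ge0$. By Lemma~\ref{lem:U}, its regret is
at least
\begin{equation}\label{eq:lbstart}
 \E\cP+\E\cW-C\Delta(\Delta/T)^{1/p}.
\end{equation}
Call a request \emph{marked} if it has type $k$ and its ratio lies beyond the
endpoint $q$ of $Q_k$. Let $Z_n$ be the sum of $\beta_t|x_t-x_t^*|$ over the
marked requests in the last $n$ periods. Set $\nu=1/(8p)$,
$n_-=\lceil\sqrt T\rceil$ and $n_+=\lfloor c_1\Delta^2/\log T\rfloor$, with a
small constant $c_1\le1/2$. We first show that
\begin{equation}\label{eq:late}
 \E Z_n+T^\nu\E\cW\ge c\sqrt{n\log T}\qquad(n_-\le n\le n_+).
\end{equation}

\smallskip\noindent\emph{Step 1: The vertex $v$ is optimal with constant probability.}
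Let $S'$ and $S''$ be the sums of $Au^*-\alpha_tx_t^*$ over the first $T-n$ and
the last $n$ periods. Then $X=T\sigma^*+\theta w+S'+S''$. Define
\[
 \mathcal E=\{S'\cdot(\lambda-v)\ge\kappa\sqrt T\|\lambda-v\|_1
 \text{ for all }\lambda\in\Lambda\},\qquad
 \mathcal H=\{\|S''\|\le\kappa\Delta\}.
\]
On $\mathcal E\cap\mathcal H$, \eqref{eq:expose} gives
$X\cdot(\lambda-v)\ge0$ for all $\lambda\in\Lambda$. So $U=\cD(v)$ there, by
\eqref{eq:affine}.

Project onto the span of $\Lambda-v$. By Assumption~\ref{ass:edge}(c), the
projection of $S'/\sqrt{T-n}$ converges in law to a nondegenerate Gaussian. If
it lies within $\kappa$ of the projection of $3w$, then $\mathcal E$ occurs,
because $T-n\ge T/2$. Hence $\Prob(\mathcal E)\ge c$. By Hoeffding's
inequality, $\Prob(\mathcal H^c)\le2d\,e^{-c\Delta^2/n}\le2d/T$ when $c_1$ is
small.

\smallskip\noindent\emph{Step 2: The policy risks waste or deviates late.}
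Consider the following part of \eqref{eq:identity}:
\[
 \phi(\lambda)=\lambda\cdot B_0+\sum_{t>T-n}\beta_t\psi_t(\lambda)|x_t-x_t^*|.
\]
By Step 1, $\cW\ge\phi(v)$ on $\mathcal E\cap\mathcal H$. On $\Lambda$, the
function $\phi$ is a nonnegative combination of the slacks in
\eqref{eq:Lambda}, and the slack for the endpoint $q$ has coefficient $Z_n$.
Every other slack is positive at $v$ or zero at $v'$. Therefore
\begin{equation}\label{eq:phi}
 0\le\phi(v')\le C(Z_n+\phi(v)).
\end{equation}
The gradient of $\phi$ is
$B_0+\sum_{t>T-n}\alpha_t(x_t-x_t^*)=B_n-nAu^*+S''$. Thus
\[
 \phi(v')-\phi(v)=\chi+S,\qquad
 \chi=(v'-v)\cdot(B_n-nAu^*),\qquad S=(v'-v)\cdot S''.
\]
The vector $S''$ is independent of the pair $(\chi,\mathcal E)$.

Let $\varsigma^2>0$ be the variance of one summand of $S$, and put
$\tau=\frac12\varsigma\sqrt{\nu n\log T}$. The normal tail at
$\sqrt{\nu\log T}$ is of order $T^{-\nu/2}/\sqrt{\log T}$. For large $T$,
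Cram\'er's theorem and Step 1 therefore give
\[
 \Prob(S\le-2\tau,\ \mathcal H)\ge T^{-\nu},\qquad
 \Prob(S\ge0,\ \mathcal H)\ge1/3.
\]
By \eqref{eq:phi}, if $\chi\le\tau$ and $S\le-2\tau$, then $\phi(v)\ge\tau$. If
$\chi>\tau$ and $S\ge0$, then $Z_n+\phi(v)\ge c\tau$. Hence
\[
 T^\nu\E\cW\ge\tau\,\Prob(\mathcal E,\chi\le\tau),\qquad
 \E Z_n+\E\cW\ge c\tau\,\Prob(\mathcal E,\chi>\tau).
\]
Adding these inequalities proves \eqref{eq:late}.

\smallskip\noindent\emph{Step 3: Late deviations carry a large premium.}
Let $T^{-\nu}\ge h_1\ge h_2\ge\cdots$ be constant for $n\le n_-$ and zero for
$n>n_+$. Suppose that the request $t=T-n+1$ is marked and has premium $g$. Then
\[
 g|x_t-x_t^*|\ge h_n|x_t-x_t^*|-h_n\1\{g\le h_n\}.
\]
Multiply by $\beta_t$, sum by parts, and use Assumption~\ref{ass:edge}(b). This
gives $\E\cP\ge\sum_n(h_n-h_{n+1})\E Z_n-C\sum_nh_n^{p+1}$. Also
$\E\cW\ge\sum_n(h_n-h_{n+1})T^\nu\E\cW$. By \eqref{eq:late},
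\begin{equation}\label{eq:weights}
 \E\cP+\E\cW\ge c\sum_{n=n_-}^{n_+}(h_n-h_{n+1})\sqrt{n\log T}
 -C\sum_{n=1}^{n_+}h_n^{p+1}.
\end{equation}

If $p>1$, take $h_n=\eps(\log T/n_+)^{1/(2p)}$ for all $n\le n_+$. The right
side of \eqref{eq:weights} becomes
\[
 (c\eps-C\eps^{p+1})\,n_+^{1/2-1/(2p)}(\log T)^{(p+1)/(2p)}.
\]
If $p=1$, take $h_n=\eps(\log T/\max\{n,n_-\})^{1/2}$ for $n\le n_+$. Then
$(h_n-h_{n+1})\sqrt{n\log T}\ge c\eps(\log T)/n$ for $n_-\le n<n_+$, so the
right side is at least $(c\eps-C\eps^2)(\log T)^2$. In both cases
$h_1\le T^{-\nu}$ for large $T$. A small fixed $\eps$ gives
$\E\cP+\E\cW\ge c\Psi$.

The term subtracted in \eqref{eq:lbstart} is at most
$C\Psi\,(\Delta^2/(T\log T))^{1/p}$. This is less than half of the preceding
lower bound when $T$ is large and $\theta/\sqrt{T\log T}$ is below a small
constant.
\end{proof}

Random sizes are not needed. Consider the multisecretary problem at the
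critical capacity of a gap whose two edges have exponent $p>1$. Then $\Lambda$
is the closed gap and $x_1^*$ is a nondegenerate Bernoulli variable.
Theorems~\ref{thm:main} and~\ref{thm:lower} give the order
$T^{1/2-1/(2p)}(\log T)^{1/p}$. This is strictly below the order that
\citet{Zb} finds at displaced capacities.

\section{Concluding remarks}\label{sec:end}

Under Assumption~\ref{ass:edge}, $\SPM$ is optimal up to a constant factor at
the degenerate ratio and across a window of width $c\sqrt{T\log T}$ beside it.
For $p>1$, the logarithmic factor grows through this window from
$(\log T)^{1/p}$ to $(\log T)^{(p+1)/(2p)}$.

Three questions are left open. We do not identify leading constants. When
Assumption~\ref{ass:edge} fails, Theorem~\ref{thm:main} remains valid but need
not be sharp. Finally, Lemma~\ref{lem:prox} relies on there being finitely many
directions, so the general consumption vectors proposed by \citet{Z} are not
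covered.

\appendix

\section{Auxiliary proofs for Section~\ref{sec:upper}}\label{app:aux}

\begin{proof}[Proof of Proposition~\ref{prop:tel}]
Let $\OPT_s^{(i)}$ be the offline value when $x_i$ must be binary. A basic
optimal solution has at most $d$ fractional coordinates, so
$\sum_i(\OPT_s-\OPT_s^{(i)})\le d\bar v$. By exchangeability,
\[
 \Phi_s(b)\le\E\OPT_s^{(1)}+\frac{d\bar v}s
 =\Phi_{s-1}(b)+\E\big[\beta\,\E_W(R-Y)^+\1\{\alpha\le b\}\big]+\frac{d\bar v}s.
\]
The decision $x$ of $\SPM$ satisfies
\[
 \E[Vx+\Phi_{s-1}(b-\alpha x)]
 =\Phi_{s-1}(b)+\E\big[\beta(R-\E_WY)^+\1\{\alpha\le b\}\big].
\]
Since $\E(r-Y)^+-(r-\E Y)^+=\min\{\E(r-Y)^+,\E(Y-r)^+\}$, the two right sides
differ by $\Xi_s(b)+d\bar v/s$. For $s=1$, $Y=0$ and only $d\bar v$ remains.
Evaluate at $B_s$ and sum over $s$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:conc}]
Write $\beta=\int_0^{\overline\beta}\1\{\beta>z\}\,dz$. For fixed $k$ and $z$,
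the events $\{J=k,\beta>z,R\ge r\}$ with $r\ge0$ are the upper tails of a single
real variable. By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart},
their largest empirical error exceeds $t$ with probability at most
$2e^{-2nt^2}$. Integrating over $t$ and $z$ and summing over $k$ gives
$\E\xi_n\le C/\sqrt n$. Changing one request changes $\xi_n$ by at most
$\overline\beta/n$. The bounded differences inequality \citep{McD} then gives
$\Prob(\xi_n>\E\xi_n+t)\le\exp(-2nt^2/\overline\beta^2)$.
\end{proof}

\section{Regularity verification and the corollaries}\label{app:cor}

\paragraph{The assumption of \citet{Z}.}
Its part (a) states that $\supp\mu_k=[r_k^-,r_k^+]$, and that
$c|I|^p\le\mu_k(I)\le C|I|$ for every subinterval $I$. An interval of radius
$h\le y$ centered in the support meets it in length at least
$\min\{h,r_k^+-r_k^-\}\ge ch$. This gives \eqref{eq:ball}.

The upper bound excludes atoms. The set $Q_k$ is an interior point of the
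support, or $(-\infty,r_k^-]$, or $[r_k^+,\infty)$. In each case
$N_k\setminus Q_k$ lies in the support for small $\eta$. This gives
Assumption~\ref{ass:local}.

\begin{proof}[Proof of Corollary~\ref{cor:power}]
For small $\eta$, the set $N_k\setminus Q_k$ lies in the support and stays away
from the inactive endpoints. So Assumption~\ref{ass:local} holds with exponent
$p$.

Let $q$ be an active endpoint of type $k$ with exponent $p$. Then $Q_k$ is a
half-line ending at $q$, and Assumption~\ref{ass:edge}(b) holds. Choose a vertex
$v$ of the face $\{\lambda\in\Lambda:a^k\cdot\lambda=q\}$. By (ii), some
direction releases this constraint and keeps every other tight constraint
tight. A short step in that direction gives $v'$. For $e\ne0$, (i) provides a
type $l$ with $u_l^*>0$ and $e\cdot a^l\ne0$. As $\beta$ has no atoms,
$e\cdot\alpha_1x_1^*$ is not almost surely constant. Now apply
Theorems~\ref{thm:main} and~\ref{thm:lower} with $b=T\rho$.
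\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
At $\rho=\E\beta$ we have $u^*=\rho$, $Q_1=(-\infty,r_1^-]$ and
$\Lambda=[0,r_1^-]$. Assumption~\ref{ass:edge} holds with $v=r_1^-$ and $v'=0$,
and we may take $w=-1$. Apply the same two theorems.
\end{proof}

\paragraph{The two examples.}
In Example~1, $\mu_1$ has density $(8-r^{-3})/3$ on $[1/2,1]$ and
$(8r^{-3}-1)/3$ on $[1,2]$. This is comparable to $(r-1/2)(2-r)$, so $p=2$. In
Example~2 the density is constant, so $p=1$. In both, $\Lambda=[0,1/2]$ at
$\rho=3/2$, and Corollary~\ref{cor:power} applies.

\end{document}
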